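\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\de}{d_{\mathsf e}}
\newcommand{\dd}{d_{\mathsf d}}
\newcommand{\De}{D_{\mathsf e}}
\newcommand{\Dd}{D_{\mathsf d}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}

\begin{document}
\title{Exact Nash Equilibria in Point-to-Point Strategic Communication}
\author{Claude}
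\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le Treust and Tomala conjectured that the exact Nash equilibrium distortions of the block cheap talk game converge to a single-letter region in which the channel appears only through its capacity. We disprove this conjecture, and we prove parts of it under additional assumptions. First, for channels with positive transition probabilities, we give a new single-letter converse that holds for all distortion functions and block lengths. Second, for each such channel of positive capacity, we find a source and an open set of distortion functions for which a point of the region is approached by $\varepsilon$-equilibria but not by exact equilibria. Third, on the same channels, we assume that the encoder's distortion does not depend on the source and that the decoder's is generic. Exact equilibria then approach every point that the encoder weakly prefers to no communication, and every point whose rate is below the fixed point of the sphere-packing exponent. On the $k$-ary symmetric channel, the largest rate sustainable in all such games lies between half the cutoff rate and the cutoff rate. Fourth, for deterministic channels and arbitrary distortion functions, exact equilibria approach every point at which the decoder's best responses are unique.
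\end{abstract}

\section{Introduction}

In a cheap talk game, an informed sender transmits a message to a receiver who then acts, and neither can commit to a strategy. The model is due to Crawford and Sobel \cite{CS}. Le Treust and Tomala \cite{LT20} study its block version, with an i.i.d.\ source, a memoryless channel and two distortion functions. Their Theorem~4 combines their results on encoder commitment, see \cite{KG,LT19}, and on decoder commitment. It states that the distortions of $\varepsilon$-Nash equilibria converge to a single-letter region $\mc N$ when the block length tends to infinity and then $\varepsilon$ tends to zero. Their Conjecture~1 asserts that the two limits can be exchanged, so that exact equilibria suffice.

With unrestricted messages, decisions have been linked by rankings and quotas in static games \cite{CH,JS} and in dynamic games \cite{RSV,Jain}. Lipnowski and Ravid \cite{LR} solve the one-shot game for a sender whose preferences do not depend on the state. Exact equilibria over a noisy channel are studied in \cite{BBK} for the Crawford--Sobel model and in \cite{HvS} for common interests, and a rate-distortion version of quadratic cheap talk appears in \cite{KGY}. Work on mismatched distortion functions \cite{Lap,KS,LT25} concerns decoder commitment, where the decoder need not play a best response. We know of no earlier result on the conjecture.

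In this paper, we show that the conjecture fails on every channel with positive capacity and positive transition probabilities, for a suitable source and an open set of distortion functions. In an exact equilibrium the decoder must follow Bayes' rule at every output. Above a rate that is strictly smaller than capacity, the encoder can always steer the channel toward outputs that leave the decoder uncertain. We also strengthen the achievability part of \cite[Theorem~4]{LT20} to $\varepsilon=0$ in two settings. The first is that of these noisy channels, with a source-independent encoder distortion, a generic decoder distortion, and a restriction on either the rate or the encoder's distortion. The second is that of deterministic channels, at points where the decoder's best responses are unique. Our proofs do not rely on Theorems~3 and~4 of \cite{LT20}.

\section{System model}

We keep the model of \cite{LT20}. The alphabets $\mc U,\mc X,\mc Y,\mc V$ are finite, bold letters denote sequences of length $n$, and logarithms are natural. The source is i.i.d.\ with a distribution $P_U$ of full support. The channel is memoryless with capacity $C>0$. The input $x$ produces the output distribution $T_x$, we write $T_\bx=\prod_tT_{x_t}$, and $\mc R$ is the convex hull of the $T_x$. The channel is \emph{positive} if $t_0=\min_{x,y}T_x(y)>0$, and \emph{deterministic} if each $T_x$ is a point mass. The distortion functions are $\de,\dd:\mc U\times\mc V\to\mathbb R$. For a belief $q\in\Delta(\mc U)$, the set $\mc A(q)$ consists of the actions $v$ that minimize $\sum_uq(u)\dd(u,v)$.

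\begin{definition}
Strategies $\sigma:\mc U^n\to\Delta(\mc X^n)$ and $\tau:\mc Y^n\to\Delta(\mc V^n)$ induce the distortions $\E[\frac1n\sum_t\de(U_t,V_t)]$ and $\E[\frac1n\sum_t\dd(U_t,V_t)]$. They form an $\varepsilon$-equilibrium if neither agent can lower its own distortion by more than $\varepsilon$. The set of $\varepsilon$-equilibrium distortion pairs is $\NE^n_\varepsilon$, and $\NE^n=\NE^n_0$.
\end{definition}

\begin{definition}[see \cite{LT20}]\label{def:N}
The region $\mc N$ is the set of pairs $(\E\de(U,V),\E\dd(U,V))$ induced by distributions $P_UQ_{W|U}Q_{V|W}$, with $W$ finite, such that\\
1. $Q_{UW}$ minimizes $\E\de(U,V)$, for fixed $Q_{V|W}$, among the couplings of $P_U$ and $Q_W$ with $I(U;W)\le C$,\\
2. $V\in\mc A(Q_{U|W})$ almost surely.
\end{definition}

By compactness, $\NE^n_\varepsilon$ decreases to $\NE^n$ as $\varepsilon\to0$. Equilibria played independently on two blocks form an equilibrium, and $\NE^1\neq\emptyset$. Each point of $\NE^k$ is therefore within $O(k/n)$ of $\NE^n$, and $\NE^n$ converges in Hausdorff distance to
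\begin{equation}
\mc E=\text{closure of }\textstyle\bigcup_n\NE^n .
\end{equation}
Conjecture~1 of \cite{LT20} reads $\mc E=\mc N$.

In our constructions the numbers of source symbols and of channel uses may differ slightly. We equalize them by \emph{padding}, which preserves equilibria: extra source symbols are not encoded and receive an action in $\mc A(P_U)$, and extra channel uses carry a fixed input and are ignored.

\section{Positive channels: converse}

The encoder can produce any output distribution in $\mc R$ by randomizing its input. The next quantity measures the effect of such deviations.

\begin{definition}
For a positive channel, let
\begin{equation}\label{eq:Ru}
\Ru=\min_{Q\in\Delta(\mc Y)}\;\max_{x\in\mc X}\;\min_{S\in\mc R}\;\big[D(S\|T_x)+D(S\|Q)\big].
\end{equation}
\end{definition}

\begin{theorem}[Converse]\label{th:conv}
Let the channel be positive, and let $\de,\dd$ be arbitrary. Then $\Ru\le C-t_0C^2/8$. For every $n$ and every $(\De,\Dd)\in\NE^n$, there are a random belief $q$ and a random action $V\in\mc A(q)$ such that
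\begin{align}
\De&\le\E\Big[\sum_uP_U(u)\de(u,V)\Big],\label{eq:c1}\\
\E\big[D(q\|P_U)\big]&\le\Ru+2t_0^{-2}\sqrt{H(U'|U'')},\label{eq:c2}
\end{align}
where $U'$ and $U''$ are drawn independently from $q$.
\end{theorem}

The last term is small when the decoder is nearly certain of the source. We apply the bound to games in which the encoder benefits from the decoder's doubts.

\begin{definition}
Let $\mc V=\mc U\cup\{*\}$ and $0<\theta<1/2$. For $u,v\in\mc U$, let
\[
c_\theta(v)=\log\tfrac1{P_U(v)},\quad c_\theta(*)=-\tfrac1\theta,\qquad d_\theta(u,v)=\one\{u\ne v\},\quad d_\theta(u,*)=\theta .
\]
The set $\mc G_\theta$ consists of the pairs $(\de,\dd)$ within $\theta/4$ of $(c_\theta,d_\theta)$ in supremum norm such that $\de(v,v)\le\de(u,v)$ for all $u,v\in\mc U$. It contains $(c_\theta,d_\theta)$ and has non-empty interior.
\end{definition}

\begin{theorem}[The conjecture is false]\label{th:false}
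Let the channel be positive and let $\Ru<H(U)<C$. For all small $\theta$ and all $(\de,\dd)\in\mc G_\theta$, the pair $(\E\de(U,U),\E\dd(U,U))$ belongs to $\mc N$ and is a limit of points of $\NE^n_{\varepsilon_n}$ with $\varepsilon_n\to0$, but it does not belong to $\mc E$.
\end{theorem}

Theorems \ref{th:conv} and \ref{th:false} are proved in App.~\ref{app:conv}. The missing pair is obtained with $W=U$, so it also satisfies the cardinality bound on $W$ used in \cite{LT20}.

\section{Positive channels: achievability}

In this section the encoder has transparent motives, in the terminology of \cite{LR}.

\begin{definition}
A game is \emph{transparent} if $\de(u,v)=c(v)$. It is \emph{regular} if $\mc A(P_U)$ is a singleton $\{v_0\}$, and if each action that is optimal at some belief is the only optimal action at some belief. A distribution $P_UQ_{V|U}$ is \emph{obedient} if $V\in\mc A(Q_{U|V})$ almost surely. For a transparent game, $\mc N(r)$ is the set of distortion pairs of obedient distributions with $I(U;V)\le r$.
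\end{definition}

Regularity holds for an open dense set of functions $\dd$. In a transparent game, condition 1 of Definition~\ref{def:N} reduces to $I(U;W)\le C$, so that $\mc N=\mc N(C)$.

\begin{definition}
With Gallager's function \cite{Gal}, let
\begin{equation}
E_0(\lambda,P)=-\log\sum_y\Big(\sum_xP(x)T_x(y)^{\frac1{1+\lambda}}\Big)^{1+\lambda},\qquad \Rl=\sup_{\lambda>0}\max_P\frac{E_0(\lambda,P)}{1+\lambda}.
\end{equation}
\end{definition}

The rate $\Rl$ is the fixed point of the sphere-packing exponent. It is at least half the cutoff rate $R_0=\max_PE_0(1,P)>0$.

\begin{theorem}[Transparent motives]\label{th:ach}
For a positive channel and a regular transparent game,
\begin{equation}
\mc N(\Rl)\;\cup\;\big\{(\De,\Dd)\in\mc N:\De\le c(v_0)\big\}\;\subset\;\mc E\;\subset\;\mc N .
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:ach}. In these games, exact equilibria thus approach the least value of $\De$ in $\mc N$, which is the value of encoder commitment \cite{LT19}. The conjecture holds entirely if $c(v_0)=\max_vc(v)$, or if $H(U)\le\Rl$.

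\begin{corollary}\label{cor}
For a positive channel, let $R^\star$ be the supremum of the rates $r\le C$ such that $\mc N(r)\subset\mc E$ for all sources and all regular transparent games. Then
\[
0<R_0/2\le\Rl\le R^\star\le\Ru<C.
\]
For the $k$-ary symmetric channel $T_x(y)=(1-\beta)\one\{y=x\}+\beta/k$ with $0<\beta<1$, we have $R^\star\le R_0$. For fixed $\beta$ and $k\to\infty$, we have $R^\star\to\log(1/\beta)$, whereas $C\to\infty$.
\end{corollary}

\begin{proof}
The game $(c_\theta,d_\theta)$ is regular and transparent for small $\theta$, so the first claim follows from Theorems \ref{th:false} and \ref{th:ach}. For the symmetric channel, let $e(\alpha)=-\log\sum_yT_x(y)^\alpha k^{\alpha-1}$. The uniform input gives $\Rl\ge e(\alpha)$ for all $\alpha\in(0,1)$, and $R_0\ge2e(1/2)$. In \eqref{eq:Ru}, take $Q$ uniform and $S$ proportional to $\sqrt{T_x}$. This $S$ is a mixture of $T_x$ and $Q$, so it lies in $\mc R$ and gives $\Ru\le2e(1/2)$. Finally, $e(\alpha)\to\alpha\log(1/\beta)$ as $k\to\infty$.
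\end{proof}

\begin{remark}
For the binary symmetric channel with crossover probability $0.1$, we obtain $0.162\le R^\star\le0.322$ bit, whereas $C\approx0.531$ bit. We do not determine $R^\star$ for a fixed channel. Achievability over positive channels also remains open when $\de$ depends on the source.
\end{remark}

\section{Deterministic channels}

Without noise, the decoder is free to choose its response to unused outputs, and no restriction on $\de$ is needed.

\begin{theorem}[Deterministic channels]\label{th:det}
Let the channel be deterministic, and let $\de,\dd$ be arbitrary. If a distribution satisfies Definition~\ref{def:N} and $\mc A(Q_{U|W})$ is almost surely a singleton, then its distortion pair belongs to $\mc E$.
\end{theorem}

The proof is in App.~\ref{app:det}.

\begin{remark}
Uniqueness cannot be dropped, for a reason similar to the degeneracy discussed in \cite{RSV}. Take a uniform binary source, a noiseless binary channel, $\de=\one\{v=0\}$ and $\dd=\one\{u=0,v=1\}$. Then $(\frac12,0)\in\mc N$. In an exact equilibrium, the all-zero source sequence must receive the all-zero action, and all source sequences obtain the same encoder distortion, so $\De=1$.
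\end{remark}

\appendices

\section{Preliminary results}

Distances between sequences are Hamming distances. The type of $\bx$ is $\hat P_\bx$, the set of couplings of $P$ and $Q$ is $\Pi(P,Q)$, and $I_\pi$ is the mutual information of $\pi$. We use the method of types \cite{CK} and the Chernoff, Hoeffding and Berry--Esseen bounds. We also use McDiarmid's inequality \cite{McD}: if a function $f$ of $n$ independent variables changes by at most $\Lambda$ when one variable changes, then each event $\pm(f-\E f)\ge an$ has probability at most $e^{-2a^2n/\Lambda^2}$. On a positive channel, it applies with $\Lambda=\log(1/t_0)$ to the logarithm of any positive combination of the $T_\bx$.

\begin{lemma}\label{lem:rep}
Let $\bY$ have independent coordinates $Y_i\sim S_i$, with $S_i(y)\ge t_0$ for all $y$. Let $k$ be a kernel to a finite set such that $k(z|\by)\le t_0^{-2}k(z|\by')$ whenever $\by$ and $\by'$ differ in one coordinate. If $Z,Z'$ are drawn independently from $k(\cdot|\bY)$, then
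\[
I(Z;\bY)\le2t_0^{-2}\sqrt{nH(Z'|Z)} .
\]
\end{lemma}

\begin{proof}
Fix $i$. For $y\in\mc Y$, let $\xi_y=\one\{Y_i=y\}-S_i(y)$ and
\[
f_y=\E[\xi_y|Z,Y^{i-1}],\qquad f'_y=\E[\xi_y|Z',Y^{i-1}],\qquad g_y=\E[\xi_y|Z,Z',Y^{i-1}].
\]
Obtain $\bY^*$ from $\bY$ by resampling coordinate $i$. Draw $Z^*$ from $k(\cdot|\bY^*)$, and let $f^*_y$ be $f_y$ with $Z^*$ in place of $Z$. Since $f^*_y$ is independent of $Y_i$, we have $\E f_y^2=\E[\xi_y(f_y-f^*_y)]$. The bound on $k$ and the symmetry between $Z$ and $Z'$ give
\[
\E(f_y-f_y^*)^2\le t_0^{-2}\,\E(f_y-f'_y)^2\le4t_0^{-2}\,\E(g_y-f_y)^2 .
\]
Hence $\E f_y^2\le2t_0^{-1}\sqrt{S_i(y)\,\E(g_y-f_y)^2}$. Pinsker's inequality gives $\sum_y\E(g_y-f_y)^2\le I(Z';Y_i|Z,Y^{i-1})$. Bounding divergence by $\chi^2$, then using Cauchy--Schwarz and $\sum_y1/S_i(y)\le t_0^{-2}$, we obtain
\[
I(Z;Y_i|Y^{i-1})\le\sum_y\frac{\E f_y^2}{S_i(y)}\le2t_0^{-2}\sqrt{I(Z';Y_i|Z,Y^{i-1})}.
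\]
We sum over $i$ and use Cauchy--Schwarz and $I(Z';\bY|Z)\le H(Z'|Z)$.
\end{proof}

The next lemma is a weighted form of the disjointness bound of \cite{ET}.

\begin{lemma}\label{lem:list}
Let $\xi_1,\dots,\xi_M$ be independent and non-negative, and let $\xi$ be the sum of all but the $L$ largest. Then $\prob(\xi>a)\le(\sum_m\E\xi_m/a)^{L+1}$ for all $a>0$.
\end{lemma}

\begin{proof}
The sum of $\xi_{m_0}\cdots\xi_{m_L}$ over tuples of distinct indices is at least $\xi^{L+1}$, and its mean is at most $(\sum_m\E\xi_m)^{L+1}$.
\end{proof}

The following source code is a variant of the likelihood encoder of \cite{Cuff}.

\begin{lemma}\label{lem:src}
Let $Q_{UV}=P_UQ_{V|U}$, $R'>I(U;V)$ and $M\ge e^{nR'}$. For large $n$, there are words $\bv_1,\dots,\bv_M$ of a common type tending to $Q_V$, and a random encoding of $\bU$ into an exactly uniform message, such that the belief on $U_t$ given message $m$ tends to $Q_{U|V=v_{m,t}}$, uniformly in $m$ and $t$.
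\end{lemma}

\begin{proof}
Let $\mc S$ be a type class whose type tends to $Q_V$ and has the same support. If $\hat P_\bu$ is within $n^{-1/4}$ of $P_U$, draw a word of $\mc S$ uniformly among those with a prescribed joint type with $\bu$, which depends only on $\hat P_\bu$ and tends to $Q_{UV}$. Otherwise draw it uniformly from $\mc S$. The joint law is invariant under permutations. So the word is uniform on $\mc S$, and the beliefs given the word converge as required.

The density $g(\bu,\bv)=|\mc S|\,\prob(\bv|\bu)$ is at most $e^{n(I(U;V)+o(1))}$. By Chernoff's bound, some choice of $\bv_1,\dots,\bv_M$ satisfies $\bar g(\bu):=\frac1M\sum_mg(\bu,\bv_m)\le1+\frac1n$ for all $\bu$. The functions
\[
\nu_m(\bu)=P_U^{\otimes n}(\bu)\,\frac{g(\bu,\bv_m)+1+\frac1n-\bar g(\bu)}{1+\frac1n}
\]
are probability distributions whose average is $P_U^{\otimes n}$. They are therefore the posteriors of a uniform message. Each $\nu_m$ is within $1/n$ of $\prob(\cdot|\bv_m)$ in total variation.
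\end{proof}

\section{Proofs of Theorems \ref{th:conv} and \ref{th:false}}\label{app:conv}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Let $Q$ be the capacity-achieving output distribution, so that $Q\in\mc R$ and $D(T_x\|Q)\le C$ for all $x$. For $S=(1-s)T_x+sQ$, we have $D(S\|Q)\le(1-s)C$ and $D(S\|T_x)\le2s^2/t_0$. The choice $s=t_0C/4$ gives the bound on $\Ru$.

Now let $Q$ and $(S_x)_x$ attain \eqref{eq:Ru}, and let $(\sigma,\tau)$ be an equilibrium. Let $k(\cdot|\by)$ be the posterior on $\bU$ under $\sigma$, with marginals $q_t(\by)$. It satisfies the hypothesis of Lemma~\ref{lem:rep}. Every output has positive probability, so $\tau$ plays in $\mc A(q_t(\by))$ for all $\by$ and $t$.

Consider the following deviation. The encoder ignores the source, draws $\bX$ from the equilibrium input distribution, and randomizes each letter so that the outputs are independent given $\bX$, with $Y_i\sim S_{X_i}$. Let $J$ be uniform on $\{1,\dots,n\}$, $q=q_J(\bY)$ and $V=V_J$. The deviation is not profitable, which is \eqref{eq:c1}.

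Draw $Z,Z'\in\mc U^n$ independently from $k(\cdot|\bY)$. Then
\begin{align*}
n\,\E D(q\|P_U)&\le\E D\big(k(\cdot|\bY)\,\|\,P_U^{\otimes n}\big)=D(P_Z\|P_U^{\otimes n})+I(Z;\bY)\\
&\le D(P_Z\|P_U^{\otimes n})+I(\bX;\bY)+I(Z;\bY|\bX).
\end{align*}
With $T$ in place of $S$, the law of $Z$ would be $P_U^{\otimes n}$. By data processing, the first term is thus at most $\sum_i\E D(S_{X_i}\|T_{X_i})$. The second is at most $\sum_i\E D(S_{X_i}\|Q)$, so the two add up to at most $n\Ru$. Lemma~\ref{lem:rep}, applied given $\bX$, and Jensen's inequality bound the third by $2t_0^{-2}\sqrt{nH(Z'|Z)}$. Since $H(Z'|Z)\le nH(Z'_J|Z_J)=nH(U'|U'')$, we obtain \eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:false}]
The action $u$ is optimal when the source symbol is known to be $u$. Moreover $\de(u,v)\ge\de(v,v)$ for $v\in\mc U$. Hence $W=V=U$ satisfies Definition~\ref{def:N}, and its encoder distortion is at least $H(U)-\theta/4$.

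Take a type class whose type tends to $P_U$. Since $H(U)<C$, its words can be sent with vanishing error. Let the encoder send a word nearest to $\bU$, and let the decoder always play a decoded word. No encoding strategy obtains less than $\frac1n\sum_t\de(v_t,v_t)$, which is constant on the class, and no decoding strategy obtains less than $\E\dd(U,U)$. Both bounds are met up to $o(1)$, so this is an $o(1)$-equilibrium with the required limit.

Finally, take an exact equilibrium with $\De\ge0$, and $(q,V)$ as in Theorem~\ref{th:conv}. By \eqref{eq:c1}, $0\le\De\le\E c_\theta(V)+\theta/4$, so $\prob(V=*)=O(\theta)$. When $V\ne*$, comparison with the action $*$ gives $q(V)\ge1-2\theta$. It follows that $\prob(U'\ne U'')=O(\theta)$, and $H(U'|U'')=o(1)$ as $\theta\to0$ by Fano's inequality. It also follows that $c_\theta(V)\le D(q\|P_U)+o(1)$, which is trivial when $V=*$. By \eqref{eq:c2}, $\De\le\Ru+o(1)$, uniformly in $n$ and in the game. For small $\theta$, this is bounded away from $H(U)-\theta/4$.
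\end{proof}

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}

In an equilibrium, the pair $(U_J,V_J)$ at a uniform position is obedient, and $nI(U_J;V_J)\le I(\bX;\bY)\le nC$. Since $\mc N(C)$ is closed, $\mc E\subset\mc N$.

For achievability, we keep one input for each vertex of $\mc R$ and discard the others. A discarded input is equivalent to a lottery over the remaining ones, so equilibria of the reduced game are equilibria of the original game. The capacity is unchanged, and $\Rl$ does not decrease, by concavity of $z\mapsto z^{1/(1+\lambda)}$. This reduction is in force through App.~\ref{app:decoy}. We fix inputs $a\neq b$ such that $[T_a,T_b]$ is an edge of $\mc R$. For $f:\mc Y^n\to\mathbb R$, we write $Tf(\bx)=\sum_\by T_\bx(\by)f(\by)$.

The proof uses three lemmas, proved in App.~\ref{app:transfer}--\ref{app:decoy}. The first lets the decoder make small transfers by mixing when it is indifferent, a familiar device in cheap talk, see e.g.\ \cite{LR}.

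\begin{lemma}[Transfers]\label{lem:transfer}
Let $\tau$ be a best response to $\sigma$, and let $\phi(\by)=\E[\sum_tc(V_t)|\by]$. Suppose that $|\psi|\le B$ with $B\ge1$, and that every input used by $\sigma$ minimizes $T(\phi+\psi)$. Then the distortion pair of $(\sigma,\tau)$ is within $KB/n$ of $\mc E$, where $K$ depends only on the game and the channel.
\end{lemma}

The second finds a transfer that makes the encoder exactly indifferent among the inputs near a code.

\begin{lemma}[Indifference]\label{lem:valley}
For each $\kappa>0$, there is $\rho(\kappa)>0$, depending only on $\kappa$ and the channel, such that the following holds for all $\epsilon,K>0$ and all large $n$. Let $\bz_i$ be inputs and $\mc D_i$ disjoint sets with $T_{\bz_i}(\mc D_i)\ge1-e^{-\kappa n}$. Let $\phi$ vanish on $\bigcup_i\mc D_i$, with $|\phi|\le Kn$ and $T\phi\ge-\epsilon n$. Then there is $\psi$ with $|\psi|\le5\epsilon n$ such that $T(\phi+\psi)\ge0$, with equality at every input within distance $\rho(\kappa)n$ of some $\bz_i$.
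\end{lemma}

The third adds to a code a rare label $0$, whose inputs we call decoys. This label takes over wherever the codewords could be confused in large numbers.

\begin{lemma}[Decoys]\label{lem:decoy}
Let (A) $0<R'<C$, or (B) $0<R'<\Rl$. There are $\kappa,\eta,L>0$ such that, for infinitely many $n$, there exist $M\ge e^{nR'}$ codewords $\bx_1,\dots,\bx_M$ at mutual distance at least $\kappa n$, and a measure $\mu$ on $\mc X^n$, with the following properties. Put $F_m=T_{\bx_m}$ and $F_0=\sum_\bx\mu(\bx)T_\bx$, and say that label $m\geq 0$ dominates where $F_m\ge e^{\eta n}\sum_{m'\ne m}F_{m'}$.\\
1. For each input $\bx$, there is a list $\mc L$ of at most $L$ labels such that $\sum_{m\notin\mc L\cup\{0\}}F_m\le e^{-\eta n}\sum_{m\ge0}F_m$ with $T_\bx$-probability $1-o(1)$, uniformly in $\bx$.\\
2. Each label $m\ge1$ dominates with $T_{\bx_m}$-probability at least $1-e^{-\kappa n}$.\\
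3. In case (A), the mass $\|\mu\|$ is at most $e^{-\eta n}M$, and each point of the support of $\mu$ is within $\rho(\kappa/2)n/2$ of a codeword. In case (B), $\mu$ is zero or a probability, and the points $\bz_i$ of its support have disjoint sets $\mc D_i$, with $T_{\bz_i}(\mc D_i)\ge1-e^{-\kappa n}$, on which label $0$ dominates.
\end{lemma}

\emph{Reduction to strict obedience.} Call a distribution strictly obedient if $\mc A(Q_{U|V})=\{V\}$ almost surely. By regularity, some strictly obedient distribution uses every action that is optimal at some belief. Indeed, give a small weight to a belief at which each such action is uniquely optimal; the residual belief is near $P_U$. Given an obedient distribution, mix it with a little of the constant action $v_0$, and then with much less of this strictly obedient distribution. By convexity and continuity of mutual information, it suffices to treat, for arbitrary $\epsilon>0$, a strictly obedient $Q_{UV}$ in one of two cases:
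\[
\text{(A)}\quad I(U;V)<R'<C\ \text{ and }\ \E c(V)\le c(v_0)+\epsilon,\qquad\qquad\text{(B)}\quad I(U;V)<R'<\Rl .
\]
We show that its distortion pair is within $O(\epsilon)$ of $\mc E$, with a constant that depends only on the game and the channel.

\emph{Strategies.} Take the code of Lemma~\ref{lem:decoy}, and omit label $0$ if $\mu=0$. Let $\ell=\lceil\sqrt n\,\rceil$.
\begin{itemize}
\item In case (A), the encoder applies Lemma~\ref{lem:src} with labels $1,\dots,M$. With probability $\|\mu\|/(M+\|\mu\|)$, independently of the source, it replaces the label by $0$. We put $\bv_0=(v_0,\dots,v_0)$.
\item In case (B), it applies Lemma~\ref{lem:src} with labels $0,\dots,M$.
\item For $m\ge1$ it sends $\bx_m$ followed by $a^\ell$. For label $0$ it sends a draw from $\mu/\|\mu\|$ followed by $b^\ell$.
\item The source is padded, and the decoder plays any best response.
\end{itemize}
After the output $(\by,y^\ell)$, the posterior of label $m\ge1$ is proportional to $F_m(\by)T_{a^\ell}(y^\ell)$, and that of label $0$ to $F_0(\by)T_{b^\ell}(y^\ell)$. The suffix changes the ratios by a factor $e^{O(\sqrt n)}$. By strict obedience, whenever a label $m$ has posterior close enough to one, the decoder plays $\bv_m$. All these words have the same total cost $\gamma$, padding included, except that $\bv_0$ in case (A) has cost at least $\gamma-2\epsilon n$. Label $0$ has vanishing probability, so by property 2 the distortions tend to those of $Q_{UV}$.

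\emph{Deviations.} Fix any input and its list $\mc L$. The log-ratio of the posteriors of two labels $m,m'\ge1$ is a sum of independent bounded terms, of which at least $\kappa n$ have variance bounded below. For labels $m$ and $0$, conditionally on $\by$, the suffix contributes $\ell$ such terms. By the Berry--Esseen bound, each log-ratio lies in $[-\log n,\log n]$ with probability $O(\log n/\sqrt\ell)$. We take a union bound over the pairs in $\mc L\cup\{0\}$ and use property 1. With probability $1-o(1)$, a single label then has posterior $1-o(1)$. Thus $T(\phi-\gamma)\ge-3\epsilon n$ at every input.

\emph{Conclusion.} Apply Lemma~\ref{lem:valley} to $\phi-\gamma$, with length $n+\ell$ and constant $\kappa/2$. The centers are the codewords, with the sets on which their labels dominate, and in case (B) also the pairs $(\bz_i,\mc D_i)$. We extend the centers by $a^\ell$ and the sets by $\mc Y^\ell$. These sets are disjoint, $\phi=\gamma$ on them, and every input in use is within $\rho(\kappa/2)(n+\ell)$ of a center. Lemma~\ref{lem:transfer} then applies with $B=15\epsilon(n+\ell)$, which completes the proof. \hfill$\square$

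\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

If every action that is optimal at some belief has cost $c(v_0)$, then $\phi$ is constant and $(\sigma,\tau)$ is an equilibrium. Otherwise, regularity gives a belief $q'$ of full support with $\mc A(q')=\{v'\}$ and $c(v')\ne c(v_0)$. Let $h=q'/P_U$.

\emph{Cells.} A cell has $k$ source symbols and $k$ groups of $r$ channel uses. The encoder draws an index $j$ with probability
\[
\frac{1-s}k+s\,\frac{h(U_j)}{\sum_lh(U_l)},
\]
and sends $b$ in group $j$ and $a$ elsewhere. We call these $k$ inputs pointers.

For $s=0$, all beliefs equal $P_U$. For $s=1$, the law of $U_j$ given the index $j$ tends to $q'$ as $k\to\infty$. So we can fix $k$, and then $r$, such that $v'$ is optimal for some symbol at some output. Beliefs are continuous in $s$. We fix the least $s$ at which some action $v''$, with $\Delta=c(v'')-c(v_0)\ne0$, is optimal for some symbol at some output. Then $s>0$, and by continuity every belief still admits an optimal action of cost $c(v_0)$. The decoder plays such actions by default. Let $\Gamma$ be the non-empty set of outputs at which $v''$ is optimal for some symbol. It is invariant under permutations of the groups. On $\Gamma$, the decoder can add any amount between $0$ and $\Delta$ to the encoder's expected cost while playing a best response.

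\emph{A score.} There is a function $g$ of the cell output, invariant under permutations of the groups and with $|g|\le1$, whose mean is $0$ at the pointers and at least some $g_0>0$ at all other inputs. To see this, take a function on $\mc Y$ with mean $0$ under $a$ and $1$ under $b$. Multilinear combinations of it give an unbiased estimator, on $\{a,b\}^{kr}$, of the indicator of not being a pointer. Since $[T_a,T_b]$ is an edge, some function $w$ has mean $0$ under $a$ and $b$ and positive mean under the other inputs. Add a large multiple of $\sum_iw(y_i)$ to the estimator, symmetrize, and rescale.

\emph{Payments.} Append $N=\lceil K'B\rceil$ independent cells, where $K'$ is a large constant, and pad the source. Let $p=t_0^{kr}$, and let $G$ be the event that at least $pN/2$ cell outputs lie in $\Gamma$. For all inputs, $\prob(G^c)\le e^{-pN/8}\le1/2$. If all cell inputs are pointers, then by symmetry $\prob(G)$ is a constant $p_0$. Outside $G$ the decoder adds nothing. On $G$ it adds the total amount
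\[
\operatorname{sgn}(\Delta)(2B+1)+\frac{\psi(\by)}{p_0}+\frac1N\sum_{j=1}^Ng(\text{output of cell }j).
\]
This amount lies between $0$ and $\operatorname{sgn}(\Delta)(4B+2)$, so it is feasible for large $K'$. The blocks are independent, so the decoder plays a best response.

If all cell inputs are pointers, the encoder's total cost is $T(\phi+\psi)(\bx)$ plus a constant, again by symmetry. Otherwise, for the same $\bx$, it is larger by at least $g_0/N-O(N)e^{-pN/8}$, which is positive for large $K'$. We have obtained an exact equilibrium, and the block length has grown by $O(B)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:valley}}\label{app:valley}

Let $\mc D_i^-$ be the set of outputs at distance more than $\delta n$ from $\mc D_i^c$. Changing $j$ output letters changes a probability by a factor at most $t_0^{-j}$. Counting the points of a ball, we can thus fix $\delta>0$, depending on $\kappa$ and the channel, such that $T_{\bz_i}(\mc D_i^-)\ge1-e^{-\kappa n/2}$.

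By McDiarmid's inequality for the distance to a set, two sets at distance more than $\delta n$ have probabilities whose product is at most $e^{-\delta^2n}$. In particular, the $\mc D_i^-$ cannot be split into two families that both have probability at least $1/8$. Each input $\bx$ therefore satisfies
\begin{equation}\label{eq:alt}
T_\bx\big(\textstyle\bigcup_i\mc D_i^-\big)\le\frac12,\qquad\text{or}\qquad T_\bx(\mc D_i^c)\le8e^{-\delta^2n}\ \text{ for some }i .
\end{equation}

Each $T_x$ is a vertex of $\mc R$. So there are functions $w_x$ on $\mc Y$, with $|w_x|\le1$, whose mean is $0$ under $x$ and at least $w_0>0$ under every other input. Let $d=\lfloor\rho n\rfloor$, let $\mc B_i$ be the ball of radius $d$ around $\bz_i$, and put
\[
\chi_i(\by)=\binom n{d+1}^{-1}\sum_{|I|=d+1}\;\prod_{t\in I}w_{z_{i,t}}(y_t),\qquad h=\binom n{d+1}^{-1}w_0^{d+1}.
\]
Then $|\chi_i|\le1$, $T\chi_i=0$ on $\mc B_i$, and $T\chi_i\ge h$ outside $\mc B_i$. The exponential rate at which $h$ decays tends to $0$ with $\rho$. Define
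\[
f=\phi+4\epsilon n\,\one_{(\cup_i\mc D_i^-)^c}+\sum_i\chi_i\one_{\mc D_i}.
\]
We have $|f|=O(n)$, $f\ge\chi_i$ on $\mc D_i$, and $f=\chi_i$ on $\mc D_i^-$. Let $\bx\notin\bigcup_i\mc B_i$. In the first case of \eqref{eq:alt}, $Tf(\bx)\ge\epsilon n-1$. In the second, $Tf(\bx)\ge h-O(n)e^{-\delta^2n}$. For small $\rho$, both bounds exceed $h/2$.

It remains to find $\psi'$ with $|\psi'|\le h/2$ and $T\psi'=-Tf$ on $\bigcup_i\mc B_i$, since $\psi=f-\phi+\psi'$ then has the required properties. By the Hahn--Banach theorem, it suffices to prove
\begin{equation}\label{eq:HB}
|\langle\nu,f\rangle|\le\tfrac h2\|\nu\|_1\quad\text{ whenever }\nu=\textstyle\sum_i\nu_i,\quad\nu_i\in\operatorname{span}\{T_\bx:\bx\in\mc B_i\}.
\end{equation}
The density $\nu_i/T_{\bz_i}$ is a sum of functions of at most $d$ coordinates. The space of such sums has an orthonormal basis in $L^2(T_{\bz_i})$ made of at most $N_d=\sum_{j\le d}\binom nj|\mc Y|^j$ product functions, each bounded by $t_0^{-d/2}$. Expanding in this basis gives $|\nu_i|\le N_d\,t_0^{-d}\|\nu_i\|_1T_{\bz_i}$ pointwise. For small $\rho$, the mass of $|\nu_i|$ outside $\mc D_i^-$ is thus at most $e^{-\kappa n/4}\|\nu_i\|_1$. Consequently $\|\nu\|_1\ge\frac12\sum_i\|\nu_i\|_1$, and
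\[
|\langle\nu_i,f\rangle|=|\langle\nu_i,f-\chi_i\rangle|\le O(n)e^{-\kappa n/4}\|\nu_i\|_1\le\tfrac h4\|\nu_i\|_1 .
\]
This proves \eqref{eq:HB}. The conditions on $\rho$ involve only $\kappa$ and the channel. \hfill$\square$

\section{Proof of Lemma \ref{lem:decoy}}\label{app:decoy}

\subsection{The codewords}

Fix a rational input distribution $P$ and a rate $0<R<I(P,T)$, and let $n$ be a multiple of the denominator of $P$. For a channel $S$ with entries at least $t_0$, define
\begin{equation}\label{eq:Phi}
\Phi_S(Q,r)=\max\big\{\E_\pi\log S_X(Y)+r-I_\pi:\ \pi\in\Pi(P,Q),\ I_\pi\le r\big\},\qquad\Phi(Q)=\Phi_T(Q,R).
\end{equation}
The product coupling is strictly feasible for $r>0$, so $\Phi_S$ is continuous there. Below, $PT$ is the output distribution and $P\otimes T$ the joint distribution. For $\pi\in\Pi(P,Q)$, we have
\begin{equation}\label{eq:id}
\E_\pi\log T_X(Y)-I_\pi=-H(Q)-D(\pi\|P\otimes T).
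\end{equation}
The lists in the next lemma are of the kind used for arbitrarily varying channels \cite{Hug}.

\begin{lemma}\label{lem:code}
There is $\kappa_0>0$ such that, for each $\eta>0$, some $L$ and all large $n$, there are $M\ge e^{n(R-\eta)}$ codewords of type $P$ at mutual distance at least $\kappa_0n$ with the following properties, where sums run over $m\ge1$.\\
(a) Each input $\bx$ has a list $\mc L$ of size at most $L$ such that $T_\bx\big(\sum_{m\notin\mc L}F_m>e^{n(\Phi(\hat P_\bx T)+\eta)}\big)\le e^{-n/L}$.\\
(b) $T_{\bx_m}\big(F_m<e^{\kappa_0n}\sum_{m'\ne m}F_{m'}\big)\le e^{-\kappa_0n}$ for all $m$.\\
(c) $\sum_mS_{\bx_m}(\by)\ge e^{n(\Phi_S(\hat P_\by,R)-\eta)}$ for all $\by$ and all $S$ with entries at least $t_0$.
\end{lemma}

\begin{proof}
Draw $\lceil e^{nR}\rceil$ independent uniform words of type $P$. Fix $\bx$, and let $Q=\hat P_\bx T$ and $\Theta=\Phi(Q)+\eta$. By uniform continuity, choose $\zeta>0$, independent of $\bx$, such that $\Phi_T(\hat P_\by,R+\zeta)\le\Theta$ on the set $G=\{\by:\|\hat P_\by-Q\|_1\le\zeta\}$. For $\by\in G$, every $\pi\in\Pi(P,\hat P_\by)$ then satisfies $I_\pi+(\Theta-\E_\pi\log T)^+\ge R+\zeta$. By the method of types, the independent variables
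\[
\xi_m=\sum_{\by\in G}T_\bx(\by)\min\{1,e^{-n\Theta}F_m(\by)\}
\]
satisfy $\sum_m\E\xi_m\le e^{-n\zeta/2}$. Apply Lemma~\ref{lem:list} with $L$ large, and take a union bound over $\bx$. With high probability, for every $\bx$, all but $L$ of the $\xi_m$ sum to at most $e^{-n\zeta/4}$. The probability in (a) is at most this sum plus $T_\bx(G^c)$, which proves (a) after increasing $L$.

For (c), mix a maximizer in \eqref{eq:Phi} with a little of the product coupling, and round it to a joint type $\pi$. This makes $R-I_\pi$ bounded below and loses at most $\eta/2$. By Chernoff's bound, with high probability, all such pairs $(\by,\pi)$ have $e^{n(R-I_\pi-o(1))}$ words of joint type $\pi$ with $\by$.

Since $R<H(P)$, there are $\delta$ and $L_0$ such that, with high probability, every ball of radius $\delta n$ contains at most $L_0$ drawn words. Select each word with probability $1/2$, and keep the selected words that have no other selected word within $\delta n$. Each word is kept with probability at least $2^{-L_0}$, and any $N$ words include $N/L_0^2$ whose fates are independent. By Chernoff's bound, we can keep a constant fraction of the whole code and of each set used for (c). Property (a) is preserved.

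For (b), we also require (a) with $\eta_0=(I(P,T)-R)/4$ in place of $\eta$, and apply it to $\bx=\bx_m$. By \eqref{eq:id}, $\Phi(PT)\le R-H(PT)$. Except with exponentially small probability, $F_m\ge e^{-n(H(PT)-I(P,T)+\eta_0)}$, which exceeds the sum outside the list by a factor $e^{2\eta_0n}$. The boundedly many other members of the list are at distance at least $\delta n$ from $\bx_m$, and Hoeffding's bound applies to each. None of these exponents depends on $\eta$.
\end{proof}

In both cases below we take $R'<R$ and $\eta<R-R'$.

\subsection{Case (A)}

Choose $P$ and $R$ with $R'<R<I(P,T)$. For $Q\in\mc R$, let $\pi_Q$ be the maximizer that defines $\Phi(Q)$. It is unique by strict concavity, hence continuous in $Q$. We claim that
\begin{equation}\label{eq:gain}
g_0:=\min_{Q\in\mc R}\ \max_{\alpha:\mc X\to\mc X}\ \E_{\pi_Q}\Big[\frac{T_{\alpha(X)}(Y)}{T_X(Y)}-1\Big]>0 .
\end{equation}
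By Lagrange's conditions, $\pi_Q(x,y)=p(x)\omega(y)T_x(y)^\lambda$, where $0<\lambda\le1$, $\omega>0$, and $p$ is a distribution with the same support as $P$. Suppose that the maximum over $\alpha$ is not positive. Since $\alpha$ may move a single letter,
\begin{equation}\label{eq:nog}
\sum_y\omega(y)T_x(y)^{\lambda-1}T_{x'}(y)\le\sum_y\omega(y)T_x(y)^\lambda\qquad\text{for all }x\in\operatorname{supp}P,\ x'\in\mc X .
\end{equation}
Averaging with weights $p(x)p(x')$ gives $\sum_y\omega(y)\E_p[T_X(y)^{\lambda-1}]\,\E_p[T_X(y)]\le\sum_y\omega(y)\E_p[T_X(y)^\lambda]$. If $\lambda<1$, Chebyshev's association inequality gives the strict reverse inequality, because $T_X(y)$ is not constant for some $y$. So $\lambda=1$.

Then \eqref{eq:nog} says that $\langle T_x,\omega\rangle$ is maximal at every $x\in\operatorname{supp}P$, and normalization shows that the maximum is $1$. Thus $p=P$ and $\omega=Q/PT$. Since $Q\in\mc R$, we get $\sum_yQ(y)^2/PT(y)=\langle Q,\omega\rangle\le1$, which forces $Q=PT$. Hence $\pi_Q=P\otimes T$, contradicting $I_{\pi_Q}\le R$. By compactness, \eqref{eq:gain} follows.

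For small $s>0$, let $S^\alpha_x=(1-s)T_x+sT_{\alpha(x)}$, and apply Lemma~\ref{lem:code} with $\eta=sg_0/16$. Replace each letter $x$ of $\bx_m$ by $\alpha(x)$ independently with probability $s$, and discard the outcomes with more than $2sn/t_0$ replacements. This defines a sub-probability $\mu_{m,\alpha}$. Given the output, each replacement has probability at most $s/t_0$. By Markov's inequality, the output measure of $\mu_{m,\alpha}$ thus lies pointwise between $\frac12S^\alpha_{\bx_m}$ and $S^\alpha_{\bx_m}$. We put
\[
\mu=e^{-nsg_0/2}\sum_{m,\alpha}\mu_{m,\alpha}.
\]

By \eqref{eq:gain}, $\max_\alpha\Phi_{S^\alpha}(Q,R)\ge\Phi(Q)+sg_0-O(s^2)$ for $Q\in\mc R$. Under any input $\bx$, the output type concentrates at $Q=\hat P_\bx T$. By (c), $F_0\ge e^{n(\Phi(Q)+3\eta)}$ with probability $1-o(1)$. Together with (a), this proves property 1.

Under $\bx_m$, we have $S^\alpha_{\bx_m}/F_m\le\exp(s\sum_t\xi_t)$, where the variables $\xi_t=T_{\alpha(x_{m,t})}(Y_t)/T_{x_{m,t}}(Y_t)-1$ are independent, bounded and centered. This ratio is at most $e^{nsg_0/4}$ for all $\alpha$, except with probability $e^{-\kappa_1n}$, where $\kappa_1>0$ does not depend on $s$. For the other codewords, we use $S^\alpha_{\bx_{m'}}\le e^{ns/t_0}F_{m'}$ and (b). For small $s$, this proves property 2 with $\kappa=\min(\kappa_0,\kappa_1)/2$. Since $\kappa$ does not depend on $s$, we can also require $2s/t_0\le\rho(\kappa/2)/2$, which gives property 3.

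\subsection{Case (B)}

Choose $R>R'$, $\lambda>0$ and a rational $P$ with $E_0(\lambda,P)>(1+\lambda)R$. For $\pi\in\Pi(P,Q)$, the inequalities of Jensen and H\"older give
\[
D(\pi\|P\otimes T)+\lambda I_\pi\ge-(1+\lambda)\log\sum_{x,y}P(x)T_x(y)^{\frac1{1+\lambda}}Q(y)^{\frac\lambda{1+\lambda}}\ge E_0(\lambda,P).
\]
Taking $\pi=P\otimes T$ shows that $R<I(P,T)$. By \eqref{eq:id}, we can fix a small $\eta>0$ such that $\Phi(Q)\le-H(Q)-9\eta$ for all $Q$. Apply Lemma~\ref{lem:code} with this $\eta$, and define
\begin{gather*}
F=\sum_{m\ge1}F_m,\qquad\nu(\by)=e^{-nH(\hat P_\by)},\qquad\Omega=\{F\le e^{-4\eta n}\nu\},\\
G_\bx=\big\{\by:\big|\log\big(T_\bx(\by)/\nu(\by)\big)-nI(\hat P_\bx,T)\big|\le\eta n/2\big\}.
\end{gather*}
The total mass of $\nu$ is at most $(n+1)^{|\mc Y|}$, and $T_\bx(G_\bx^c)$ is exponentially small, uniformly in $\bx$.

As in Feinstein's maximal code construction \cite{CK}, take a maximal family $(\bz_i,\mc D_i)$ with disjoint sets $\mc D_i\subset\Omega\cap G_{\bz_i}$ and $T_{\bz_i}(\mc D_i)\ge1-e^{-\kappa_2n}$. The small constant $\kappa_2$ is chosen below. Let $\mu(\bz_i)=\nu(\mc D_i)/\sum_j\nu(\mc D_j)$, and let $\mu=0$ if the family is empty. The two bounds in the definition of $G_{\bz_i}$ give, on $\mc D_i$,
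\begin{equation}\label{eq:dom}
F_0\ge\mu(\bz_i)T_{\bz_i}\ge\frac{e^{-\eta n}\,\nu}{2(n+1)^{|\mc Y|}}\ge e^{2\eta n}F .
\end{equation}
This is property 3.

For property 1, fix $\bx$ and let $Q=\hat P_\bx T$. Suppose first that the mean of $\log F$ is at least $-n(H(Q)+6\eta)$. Then $F\ge e^{-n(H(Q)+7\eta)}$ with probability $1-o(1)$, by McDiarmid's inequality, and (a) concludes. Otherwise $T_\bx(\Omega\cap G_\bx)\ge1-e^{-\kappa_3n}$, where $\kappa_3>0$ depends only on $\eta$ and the channel. For $\kappa_2<\kappa_3$, maximality gives
\[
T_\bx\big(\textstyle\bigcup_i\mc D_i\big)\ge e^{-\kappa_2n}-e^{-\kappa_3n}\ge e^{-2\kappa_2n}.
\]
By \eqref{eq:dom}, $\log(F_0/F)\ge2\eta n$ with at least this probability. For small $\kappa_2$, McDiarmid's inequality forces the mean of $\log(F_0/F)$ to be at least $3\eta n/2$. A second application gives $F_0\ge e^{\eta n}F$ with probability $1-o(1)$.

For property 2, note that $F\geq F_m\ge\nu$ on $G_{\bx_m}$, so $T_{\bx_m}(\Omega)$ is exponentially small. Moreover $F_0(\Omega^c)\le e^{-\kappa_2n}$, whence
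\[
T_{\bx_m}\big(\{F_0>e^{-\kappa_2n/2}F_m\}\setminus\Omega\big)\le e^{\kappa_2n/2}F_0(\Omega^c)\le e^{-\kappa_2n/2}.
\]
With (b), this proves property 2, after decreasing the constants $\kappa$ and $\eta$ of the statement. \hfill$\square$

\section{Proof of Theorem \ref{th:det}}\label{app:det}

Here $V$ is a function of $W$. Any coupling of $P_U$ and $Q_V$ lifts through $Q_{W|V}$ with the same information and distortion. So we may take $W=V$ and write $Q=Q_{UV}$. We discard unused actions from the codewords. Since $\mc A(Q_{U|V=v})=\{v\}$, the posteriors $Q_{U|V=v}$ are distinct.

Let $\mc S$ be a type class whose type tends to $Q_V$. Given $\bU$, rank the words of $\mc S$ by increasing encoder distortion. Break ties by the distance from the joint type to $Q$, and remaining ties uniformly at random. Given a codebook $\mc C\subset\mc S$, the encoder sends the first codeword in this ranking. The decoder plays it, and maps unused outputs to a fixed codeword. The encoder then plays a best response. For each $\epsilon>0$, it suffices to find codebooks of size at most $e^{n(C+\epsilon+o(1))}$ such that
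\begin{equation}\label{eq:goal}
\max_{\bv\in\mc C,\;t}\ \big\|\prob(U_t=\cdot\,|\,\bv\text{ is sent})-Q_{U|V=v_t}\big\|_1\to0 .
\end{equation}
Indeed, the decoder then plays a best response, and padding changes the distortions by $O(\epsilon)$.

\subsection{Choice of the rate}

Suppose first that $Q$ minimizes $\E\de$ over all of $\Pi(P_U,Q_V)$. The solution set of a transportation problem is continuous in the marginals \cite{Hof}. A solution whose marginals are types can be rounded to a joint type, within $O(1/n)$, without enlarging its support, and it then remains optimal. So the joint type of $\bU$ with the first word of $\mc S$ tends to $Q$ when $\hat P_\bU$ tends to $P_U$. If $I_Q=H(V)$, then $\mc C=\mc S$ satisfies \eqref{eq:goal} by symmetry, and we are done. Otherwise we choose $I_Q<R<\min\{H(V),C+\epsilon\}$.

Suppose now that $Q$ is not such a minimizer. Then $C<H(V)$, and every constrained minimizer has information exactly $C$. By strict convexity, $Q$ is the only one. We choose $R=C$.

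Let $p=e^{nR}/|\mc S|$, which is exponentially small, and let $N=\lceil n^2/p\rceil$. Let $B_\bv$ be the event that $\bv$ is among the first $N$ words, and let $\prob_\bv=\prob(\cdot|B_\bv)$. By symmetry, the rank of $\bv$ is uniform and independent of $\hat P_\bU$. Thus $\prob(B_\bv)=N/|\mc S|\sim n^2e^{-nR}$.

\subsection{Two estimates}

(i) \emph{Under $\prob_\bv$, the joint type of $(\bU,\bv)$ leaves any fixed neighborhood of $Q$ with exponentially small probability.} We may assume that $\hat P_\bU$ is close to $P_U$. A joint type with information bounded away from $R$ from below is shared by more than $N$ words. In the first case above, $\bv$ is therefore tied with the first word in the first two criteria. In the second case, consider a joint type near $(1-\zeta)Q+\zeta P_U\times Q_V$. It shows that the distortion of $\bv$ is at most $\E_Q\de+O(\zeta)$. Joint types with information at least $R+\zeta$ have $\prob_\bv$-probability at most $e^{-n(\zeta-o(1))}$. Compactness and the uniqueness of $Q$ conclude.

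(ii) \emph{For each $\delta>0$, there is $\kappa'>0$ such that $\prob_\bv(B_{\bv'})\le e^{-\kappa'n}$ when $\bv,\bv'$ are at distance at least $\delta n$.} Under $\prob_\bv$, the law of $\bU$ is invariant under the permutations that fix $\bv$. By (i) and Hoeffding's bound for sampling without replacement, the type of $(\bU,\bv,\bv')$ is near $\hat P_{\bv\bv'}Q_{U|V}$, except with exponentially small probability. By (i) for $\bv'$, and since $\prob(B_\bv)=\prob(B_{\bv'})$, its $(U,V')$ marginal is near $Q$ on $B_{\bv'}$, with a similar exception. These two properties are incompatible, by compactness. Indeed, if $U-V-V'$ is a Markov chain and both $(U,V)$ and $(U,V')$ have law $Q$, then $I(U;V|V')=0$. The two posteriors are then equal, so $V=V'$.

\subsection{The codebook}

Mark each word of $\mc S$ independently with probability $p$. Call two words close if their distance is less than $\delta n$. Choose $\delta$ such that $p$ times the number of words close to a given word is at most $e^{-\kappa n}$, for some $\kappa>0$. Delete every marked word that is close to another marked word, and let $\mc C$ consist of the remaining marked words. For a large constant $L$, the following event $G$ has probability $1-o(1)$: there are at most $2e^{nR}$ marks, and at most $L$ are close to any given word.

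Consider weights $0\le a_\bv\le\bar a$ with $\sum_\bv a_\bv\le N$. Let $X$ be the sum of $a_\bv$ over ordered pairs $(\bv,\bv')$ of distinct close marked words. It bounds the weight of the deleted words, and $\E X\le2n^2e^{-\kappa n}$. As in Lemma~\ref{lem:list}, sum the products of weights over $k$-tuples of disjoint such pairs. On $G$ this sum is at least $((X-4kL\bar a)^+)^k$, and its mean is at most $(\E X)^k$. Hence
\begin{equation}\label{eq:del}
\prob\big(G\text{ and }X>4kL\bar a+n^{-3}\big)\le(2n^5e^{-\kappa n})^k ,
\end{equation}
which decays at any prescribed exponential rate if the constant $k$ is large. With high probability, the marks have the following three properties.
\begin{itemize}
\item The rankings with no codeword among the first $N$ words have total probability at most $e^{-2nR}$. Indeed, for a fixed ranking, these words carry at least $n^2/2$ marks except with probability $e^{-n^2/8}$. Apply \eqref{eq:del} to their indicator, and then Markov's inequality.
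\item For every $\bv$, the deleted words have total weight at most $2n^{-3}$, for the weights $a^\bv_{\bv'}=\prob_\bv(B_{\bv'})\one\{\bv'\text{ is not close to }\bv\}$. This follows from (ii), \eqref{eq:del} and a union bound.
\item Let $Z_\bv$ be the event that $B_\bv$ holds and that no marked word that is not close to $\bv$ precedes $\bv$. For all $\bv,t,u$, the number $\prob_\bv(Z_\bv,U_t=u)$ is within $n^{-3}$ of its mean over the marks. Indeed, the mark of $\bv'$ changes it by at most $a^\bv_{\bv'}$. Its Doob martingale thus has increments at most $\beta=e^{-\kappa'n}$ and total conditional variance at most $\varsigma=2n^2e^{-\kappa'n}$. Freedman's inequality \cite{Fre} bounds the probability of a deviation $x$ by $2\exp(-x^2/(2\varsigma+2\beta x))$, which is doubly exponentially small for $x=n^{-3}$.
\end{itemize}

Fix marks that satisfy these properties and $G$, and let $\bv\in\mc C$. On $Z_\bv$, the word $\bv$ is sent. If it is sent outside $Z_\bv$, then either no codeword is among the first $N$ words, or $B_\bv$ holds and a deleted word precedes $\bv$. By the first two properties, this has probability at most $3n^{-3}\prob(B_\bv)$.

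On the other hand, the mean of $\prob_\bv(Z_\bv)$ over the marks is at least $\frac1N\sum_{j<N}(1-p)^j\ge1/(3n^2)$. The mean of the measure $\prob_\bv(Z_\bv,\bU=\cdot)$ is dominated by $\prob_\bv$ and is invariant under the permutations that fix $\bv$. By (i), its normalized $t$-th marginal tends to $Q_{U|V=v_t}$, uniformly in $\bv$ and $t$. The errors of order $n^{-3}$ are negligible compared with $n^{-2}$, and \eqref{eq:goal} follows. \hfill$\square$

\end{document}
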